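# Smooth edge controllers for non-quadratic optimal flows lose stability on large rings under small periodic supply

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bürger and De Persis solved the optimal distribution problem in inventory networks for quadratic costs and for constant supply. This paper exhibits an obstruction that lies between these two cases. Suppose all edges have the same smooth convex cost and carry the same smooth finite-dimensional controller, which measures only the imbalance across its own edge. Suppose the controller stabilizes and balances a single edge, and restores balance and optimality exponentially after small supply steps on a ring of four nodes. If the cost has positive second and nonzero third derivative at the operating point, then on every sufficiently large ring, with $2n$ nodes, some periodic supply fluctuation of total size $O(1/n)$ has an unstable periodic response. The controller may have any order and need not be passive. The obstruction disappears for quadratic costs, and also when each edge may use the measurements of its adjacent edges.

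## 1 Introduction

A routing strategy for an inventory network is most useful when each transportation line can be equipped on its own, using only its own cost and its own measurement. Passivity makes such designs possible. Bürger and De Persis [BD13, Section 4.2] place on each line an integrator followed by the inverse marginal cost. For constant supply, this controller balances the inventories and finds the optimal flow on every connected network.

For time-varying supply, [BD13] and its journal version [BD15] assume quadratic costs and rely on incremental passivity, following [PM08]. The resulting linear closed loop has a stable response to *every* supply, whether or not the internal model matches it. The constant-supply controller, as noted in [BD13], is incrementally passive only with respect to constant signals. We ask whether some other edge controller can combine the two benefits: optimal routing for non-quadratic costs, and a stable response to a varying supply on every network.

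Later work treats Legendre-type costs through the dual variables of a given network [BDA14], and adds transient constraints [TSD17]. Several negative results are also close to our question.

- Combining an integrator with a monotone nonlinearity generally destroys incremental passivity, see [KS02], [SCF22]. This excludes one stability certificate for one controller structure.
- Exact nonlinear regulation cannot in general be made robust [BAM20]. Here no regulation is required when the supply varies.
- Linear consensus of order three or more becomes unstable as the algebraic connectivity tends to zero [TBS23]. The closed loop of [BD13, Section 4.2] has order two and is stable on all networks for constant supply.
- Linear second-order consensus can be destabilized by modulating the coupling strength externally [BST20]. We use the same classical mechanism, parametric resonance. The new point is that optimality forces the supply to produce such a modulation, whatever the internal structure of the controller.

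Our main contribution is a lower bound for all smooth finite-dimensional edge controllers that are chosen independently of the network. We first show that, unless it is already unstable for constant supply, a locally optimal controller must integrate its input into the marginal cost, up to second-order terms. We then show that, for a non-quadratic cost, this makes large rings unstable under periodic supply fluctuations of size $O(1/n)$. The period is chosen after the controller, so the result does not restrict designs tailored to one network and one exosystem.

We also examine how tight the bound is. For the controller of [BD13], the distance $1/n$ between the unstable solution and the operating point has the optimal order. On another family of graphs, two responses of that controller to one vanishing supply can stay a fixed distance apart. Finally, measurements from adjacent edges remove the obstruction on every connected graph.

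Section 2 states the problem and derives the necessary structure of the controller. The lower bound is proved in Section 3. Section 4 contains the complementary results.

**Preliminaries:** Graphs are connected and have oriented edges. The incidence matrix $B$ has $B_{ik}=1$ if edge $k$ enters node $i$, $B_{ik}=-1$ if it leaves node $i$, and zeros elsewhere. The smallest nonzero eigenvalue of $L=BB^T$ is $\mu_1$. We write $\mathcal R(\cdot)$ for the range, $|\cdot|$ for the Euclidean norm and $\|\cdot\|_1$ for the sum of absolute values. Smooth means $C^\infty$, and scalar functions act on vectors entrywise.

## 2 Problem formulation and necessary conditions

The inventory system of [BD13] is
$$\dot x=B\lambda+d(t),\qquad v=-B^Tx,\qquad \mathbf 1^Td(t)=0, \tag{1}$$
with storage levels $x$, flows $\lambda$, supply $d$ and imbalances $v$. A supply is *harmonic* if it is a trigonometric polynomial. Such a supply has the form $d=Pw$ with $\dot w=Sw$ and $S+S^T=0$, as in [BD13].

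Every edge has the same smooth cost $\mathcal P$, with $\mathcal P''>0$ and $\mathcal P'(\mathbb R)=\mathbb R$. We put $\psi=(\mathcal P')^{-1}$. A flow minimizes $\sum_k\mathcal P(\lambda_k)$ for the supply $d$ if and only if
$$B\lambda+d=0,\qquad \mathcal P'(\lambda)\in\mathcal R(B^T). \tag{2}$$
Each edge carries a copy of one controller
$$\dot\xi_k=F(\xi_k,v_k),\qquad \lambda_k=H(\xi_k,v_k),\qquad \xi_k\in\mathbb R^r, \tag{3}$$
where $F,H$ are smooth and $r$ is arbitrary. The total stock is conserved, so we take $X=(\xi,v)$, with $v\in\mathcal R(B^T)$, as the closed-loop state. On the graph with a single edge and supply $(g,-g)$, the closed loop is
$$\dot\xi=F(\xi,v),\qquad \dot v=-2\bigl(H(\xi,v)-g\bigr). \tag{4}$$

Let $\mathcal G_n$ be the ring with $2n$ nodes, oriented as two routes of $n$ edges from a source to a sink. Fix an operating point with $F(\bar\xi,0)=0$ and $H(\bar\xi,0)=\bar\lambda$. The nominal supply $\bar d$ is $2\bar\lambda$ at the source, $-2\bar\lambda$ at the sink and zero elsewhere. Its optimal flow is $\bar\lambda$ on every edge.

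We require the controller to work only locally, only for constant supply, and only on two small graphs.

**Definition 1.** The controller (3) is *locally optimal at* $\bar\lambda$ if, for some such $\bar\xi$, the following hold.

(i) For $g=\bar\lambda$, the equilibrium $(\bar\xi,0)$ of (4) is locally exponentially stable. For constant $g$ near $\bar\lambda$, the nearby equilibrium has $v=0$.

(ii) On $\mathcal G_2$, let $X_0$ be any equilibrium with $v=0$, with all $\xi_k$ sufficiently near $\bar\xi$, and with a flow that is optimal for its supply. After a sufficiently small balanced step $\Delta$ in the supply, the solution from $X_0$ tends to an equilibrium $X_\infty$ with $v=0$ and optimal flow. Moreover, $|X(t)-X_\infty|\le C|\Delta|e^{-\gamma t}$, with $C,\gamma>0$ independent of $\Delta$.

**Example 1.** The constant-supply controller of [BD13], which we call the *dual controller*, is
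$$\dot\sigma=v,\qquad \lambda=\psi(\sigma)+v,\qquad \sigma(0)\in\mathcal R(B^T). \tag{5}$$
The subspace $\sigma\in\mathcal R(B^T)$ is invariant and contains all optimal equilibria. On this subspace, the linearization at an equilibrium is $\ddot\chi+L\dot\chi+BDB^T\chi=0$, where $\chi\perp\mathbf 1$ and $D$ is a constant positive diagonal matrix. This equation is exponentially stable. Hence (5) is locally optimal at every $\bar\lambda$.

From now on, let (3) be locally optimal at $\bar\lambda$. By (i) and the implicit function theorem, the solutions of $F(\xi,0)=0$ near $\bar\xi$ form a smooth curve $\Xi(\ell)$ with $H(\Xi(\ell),0)=\ell$.

Call a supply or a state on $\mathcal G_n$ *symmetric* if it is the same on both routes. The space $\mathcal S_n$ of symmetric states is invariant under symmetric supplies. Every equilibrium in $\mathcal S_n$ satisfies (2), and for the dual controller every state in $\mathcal S_n$ satisfies the initial constraint in (5). An instability inside $\mathcal S_n$ therefore cannot be attributed to a wrongly initialized circulation.

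Suppose that all edges of $\mathcal G_n$ follow the same trajectory $(\xi^*(t),v^*(t))$. Let $u$ satisfy $B^TBu=\mu u$ with $\mu>0$. Variations of the form $(u_k\,\delta\xi,\ u_k\,\delta v)$ then obey
$$\delta\dot\xi=F_\xi\,\delta\xi+F_v\,\delta v,\qquad \delta\dot v=-\mu\,(H_\xi\,\delta\xi+H_v\,\delta v), \tag{6}$$
with coefficients evaluated along the trajectory. Assign the value $\cos(\pi i/n)$ to the nodes at distance $i$ from the source, and apply $B^T$. This gives a symmetric eigenvector with
$$\mu=\mu_1=h^2,\qquad h=2\sin\frac{\pi}{2n},\qquad \frac2n\le h\le\frac\pi n. \tag{7}$$

We first set aside the controllers that already fail for constant supply. Let $M(\ell,\mu)$ be the matrix of (6) at $(\Xi(\ell),0)$, and let $A(\ell)=F_\xi(\Xi(\ell),0)$. Then $M(\bar\lambda,2)$ is Hurwitz, and $A(\ell)\Xi'(\ell)=0$ with $\Xi'(\ell)\neq0$. Three conditions will be needed.

**(N1)** $A(\bar\lambda)$ has no eigenvalue with positive real part. Its zero eigenvalue is simple, and its other imaginary eigenvalues have multiplicity at most two.

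Under (N1), the range of $A(\ell)$ is complementary to $\Xi'(\ell)$ and has a smooth basis $E(\ell)$. Write $AE=EA_\perp$ and $F_v(\Xi(\ell),0)=\rho(\ell)\Xi'(\ell)+E(\ell)b_\perp(\ell)$. The matrix $A_\perp$ is invertible. In the coordinates $\xi=\Xi(\ell)+E(\ell)\theta$, the controller becomes
$$\dot\ell=\rho(\ell)v+O_2,\qquad \dot\theta=A_\perp(\ell)\theta+b_\perp(\ell)v+O_2,\qquad \lambda=\ell+O_1. \tag{8}$$
Here $O_j$ denotes a smooth function that vanishes to order at least $j$ on $\{\theta=0,\ v=0\}$.

**(N2)** $\rho(\bar\lambda)>0$.

A double imaginary eigenvalue of $A(\bar\lambda)$ has a single Jordan block. Otherwise it would have an eigenvector annihilated by $H_\xi$, and it would be an eigenvalue of $M(\bar\lambda,2)$. Using spectral projections, choose a smooth complex basis in which $A_\perp(\ell)$ is block diagonal. There is one Hurwitz block, and one *critical* block for each imaginary eigenvalue of $A_\perp(\bar\lambda)$. We take the critical blocks in upper triangular Jordan form at $\ell=\bar\lambda$.

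**(N3)** The lower left entry of each critical $2\times2$ block is $O((\ell-\bar\lambda)^2)$.

**Lemma 1.** *If one of (N1)–(N3) fails, then for every sufficiently small $h>0$ there is $\ell\in\{\bar\lambda,\bar\lambda\pm h\}$ such that $M(\ell,h^2)$ has an eigenvalue with positive real part.*

*Proof.* The characteristic polynomial is affine in $\mu$:
$$\det(sI-M(\ell,\mu))=s\det(sI-A(\ell))+\mu\,\beta_\ell(s). \tag{9}$$
Since $M(\bar\lambda,2)$ is Hurwitz, the two terms have no common imaginary zero when $\ell=\bar\lambda$. An imaginary zero $s_0$ of the first term, of multiplicity $j$, therefore splits into the eigenvalues $s_0+(c\mu)^{1/j}(1+o(1))$. Here $c\ne0$, and all $j$ roots occur. For $j\ge3$, one of these eigenvalues has positive real part. An eigenvalue of $A(\bar\lambda)$ with positive real part also persists for small $\mu$. This covers (N1).

Under (N1), the transfer function of (8) has residue $\rho$ at zero. For $s_0=0$ we thus have $j=2$ and $c=-\rho(\bar\lambda)\neq0$, which covers (N2).

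Finally, suppose the lower left entry of the block for $i\omega$ is $c_1(\ell-\bar\lambda)+O((\ell-\bar\lambda)^2)$, with $c_1\ne0$. Substitute $\ell=\bar\lambda\pm h$, $\mu=h^2$ and $s=i\omega+\sqrt h\,z$ in (9), and divide by $h$. The result converges locally uniformly to a nonzero multiple of $z^2\mp c_1$. One of the four numbers $\pm\sqrt{\pm c_1}$ has positive real part, and the claim follows from Rouché's theorem. ∎

For the remaining controllers, replace $\ell$ by the coordinate $\sigma=\int_{\bar\lambda}^{\ell}ds/\rho(s)$. Then
$$\dot\sigma=v+O_2,\qquad \frac{d\ell}{d\sigma}=\rho(\ell). \tag{10}$$
The next result identifies $\sigma$ with the marginal cost $\mathcal P'(\ell)$, up to an affine change. In this sense the dual structure chosen in [BD13] is forced.

**Proposition 1.** *If a controller is locally optimal at $\bar\lambda$ and satisfies (N1) and (N2), then $\rho\,\mathcal P''$ is constant near $\bar\lambda$.*

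*Proof.* Number the edges of $\mathcal G_2$ so that the routes are $(1,2)$ and $(3,4)$. For $a,b$ near $\bar\lambda$, the equilibrium with flows $(a,b,a,b)$ is optimal for its supply. Add a small supply $\delta$ at the middle node of the first route, and $-\delta$ at the middle node of the second.

By Definition 1(ii), the state stays within $O(\delta)$ of its initial value, and $|\theta_k|+|v_k|=O(\delta e^{-\gamma t})$. Since $v_1+v_2=v_3+v_4$, equation (10) shows that $\sigma_1+\sigma_2-\sigma_3-\sigma_4$, which is initially zero, has a limit of size $O(\delta^2)$.

For the limiting flows, put $\alpha=\lambda_1-\lambda_3$ and $\beta=\lambda_2-\lambda_4$. Each limiting flow is within $O(\delta)$ of its initial value. Taylor expansion of the preceding relation and of (2) gives
$$\frac{\alpha}{\rho(a)}+\frac{\beta}{\rho(b)}=O(\delta^2),\qquad \mathcal P''(a)\,\alpha+\mathcal P''(b)\,\beta=O(\delta^2).$$
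Conservation at the middle nodes gives $\beta-\alpha=2\delta$, so $(\alpha,\beta)$ is not $O(\delta^2)$. The coefficient matrix must therefore be singular, which means $\rho(a)\mathcal P''(a)=\rho(b)\mathcal P''(b)$. ∎

## 3 Instability under periodic supply

By Proposition 1, the integral gain $\rho$ must depend on the load unless the cost is quadratic. The slowest mode of a large ring oscillates with frequency about $h\sqrt\rho$, while its damping is only $O(h^2)$. A load fluctuation of order $h$ can therefore excite this mode parametrically. The proof must also account for the other modes of the controller, which may be undamped, as they are in a harmonic internal model.

**Theorem 1.** *Let $\mathcal P'''(\bar\lambda)\ne0$, and let the smooth controller (3) be locally optimal at $\bar\lambda$. There are constants $C$ and $n_0$, depending on the controller and the operating point, with the following property. For every $n\ge n_0$, there are a symmetric periodic harmonic supply $d$ on $\mathcal G_n$ and a closed-loop solution in $\mathcal S_n$ of the same period such that*

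*(a) $\|d(t)-\bar d\|_1\le C/n$ and $\max_k\bigl(|\xi_k(t)-\bar\xi|+|v_k(t)|\bigr)\le C/n$ for all $t$;*

*(b) within $\mathcal S_n$, the solution has a Floquet multiplier of modulus greater than one.*

*In particular, the solution is unstable, and the initial states in $\mathcal S_n$ that it attracts form a set of measure zero.*

*Proof.* If one of (N1)–(N3) fails, then Lemma 1 and (7) give (a) and (b) with a constant supply. We may therefore assume all three conditions. Put $\Omega=\sqrt{\rho(\bar\lambda)}$ and $T=\pi/\Omega$. Let $\tau=ht$, and denote $\tau$-derivatives of trajectories by primes.

In Steps 1 and 2, $\varepsilon$ and $h$ are independent small parameters. The $O$-estimates there are uniform in both, and they hold also for every fixed number of $\tau$-derivatives.

*Step 1: a periodic solution.* Drive the single edge (4) by
$$g=\bar\lambda+\varepsilon\cos2\Omega\tau .$$
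The deviation $e=(\xi-\Xi(g),v)$ satisfies
$$\dot e=\mathcal N(e,g)-(\Xi'(g)\dot g,\,0),$$
where $\mathcal N(0,g)=0$ and $\mathcal N_e(0,\bar\lambda)=M(\bar\lambda,2)$. This matrix is Hurwitz and $\dot g=O(\varepsilon h)$. The contraction principle in the supremum norm gives a solution $e=O(\varepsilon h)$ that is $T$-periodic in $\tau$.

Each $\tau$-derivative of $e$ is a periodic solution of a linear equation whose matrix $\mathcal N_e(e,g)$ stays close to $M(\bar\lambda,2)$. By induction, the forcing in this equation is $O(\varepsilon h)$, and so is the derivative. In the coordinates (8), the solution $(\xi^*,v^*)$ thus satisfies
$$\ell^*=g+O(\varepsilon h),\qquad \theta^*=O(\varepsilon h),\qquad v^*=O(\varepsilon h). \tag{11}$$

Now let every edge of $\mathcal G_n$ follow $(\xi^*,v^*)$, with flow $\lambda^*$. To achieve this, give the nodes at distance $i$ from the source the level $(n/2-i)v^*$, and define $d=\dot x-B\mathbf 1\lambda^*$. This supply is symmetric and balanced. Since $\dot v^*=O(\varepsilon h^2)$ and $nh\le\pi$,
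$$\|d-\bar d\|_1\le n^2|\dot v^*|+4|\lambda^*-\bar\lambda|=O(\varepsilon). \tag{12}$$

*Step 2: separation of the slow mode.* Write (6), with $\mu=h^2$, in the coordinates $(\sigma,\theta)$. Put $\delta\sigma=q$, $\delta v=hp$, $\delta\theta=hz$ and $y=(q,p)$.

Along (11), the $(\theta,v)$-derivatives of an $O_2$ term are $O(\varepsilon h)$, and its $\sigma$-derivative is $O(\varepsilon^2h^2)$. The $\sigma$-derivative of an $O_1$ term is $O(\varepsilon h)$. Hence (8) and (10) give
$$y'=(\mathcal M+hR_1)y+hR_2z,\qquad hz'=\mathcal Az+R_3y,$$
where
$$\mathcal M=\begin{pmatrix}0&1\\-\rho(g)&0\end{pmatrix},\qquad \mathcal A=A_\perp(g)+O(\varepsilon h),\qquad R_1,R_2,R_3=O(1).$$
All coefficients are $T$-periodic, and $\mathcal A^{-1}=O(1)$.

We apply the standard decoupling iteration of singular perturbation theory [KKO86]. Let $Z_0=0$ and
$$Z_{j+1}=\mathcal A^{-1}\bigl(-R_3+hZ_j'+hZ_j(\mathcal M+hR_1+hR_2Z_j)\bigr).$$
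By induction, $Z_j$ is $T$-periodic, $Z_j=O(1)$ and $Z_{j+1}-Z_j=O(h^j)$. Fix $J=3r+6$ and put $\tilde z=z-Z_Jy$. Then
$$\begin{aligned}y'&=(\mathcal M+O(h))\,y+hR_2\tilde z,\\ h\tilde z'&=(\mathcal A-h^2Z_JR_2)\,\tilde z+\mathcal A(Z_J-Z_{J+1})\,y .\end{aligned} \tag{13}$$
Deleting the last term, whose coefficient is $O(h^J)$, leaves a block triangular system. We call it the *truncated system*.

*Step 3: resonance.* We have $\rho(g)=\Omega^2+\varepsilon\rho'(\bar\lambda)\cos2\Omega\tau+O(\varepsilon^2)$. In the coordinates $(q,p/\Omega)$, the unperturbed $y$-equation is a rotation that makes half a turn in time $T$. With $c=\cos\Omega\tau$ and $s=\sin\Omega\tau$,
$$\int_0^T\cos2\Omega\tau\begin{pmatrix}-sc&-s^2\\c^2&sc\end{pmatrix}d\tau=\frac{\pi}{4\Omega}\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
By variation of constants, the $y$-block therefore has the monodromy matrix
$$-I+\kappa\varepsilon\begin{pmatrix}0&1\\1&0\end{pmatrix}+O(h+\varepsilon^2),\qquad \kappa=\frac{\pi\rho'(\bar\lambda)}{4\rho(\bar\lambda)}=-\frac{\pi\mathcal P'''(\bar\lambda)}{4\mathcal P''(\bar\lambda)}\ne0 .$$
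The second expression for $\kappa$ comes from Proposition 1.

Choose $\varepsilon=Kh$ with $K$ a sufficiently large constant. The leading matrix is symmetric, with eigenvalues $-1\pm\kappa\varepsilon$, and the remainder is a small multiple of $|\kappa|\varepsilon$ for all small $h$. Hence the truncated system has a multiplier of modulus at least $1+|\kappa|Kh/2$. From here on, constants may depend on $K$.

*Step 4: the deleted term.* The second equation of the truncated system is
$$h\tilde z'=\bigl(A_\perp(g)+O(h^2)\bigr)\tilde z .$$
Pass to the basis used in (N3). Its dependence on $\tau$ contributes another $O(h^2)$ to the matrix, because $hg'=O(h^2)$. By (N3), each critical $2\times2$ block has the form
$$\begin{pmatrix}i\omega+O(h)&1+O(h)\\O(h^2)&i\omega+O(h)\end{pmatrix}.$$
Divide the second coordinate of each such block by $h$. The whole equation becomes $h\hat z'=(A_0+O(h))\hat z$, where $A_0$ is the direct sum of a constant Hurwitz matrix and a constant imaginary diagonal matrix.

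Since $e^{A_0t}$ is bounded for $t\ge0$, Gronwall's inequality bounds the forward transition matrices of $\hat z$ on $[0,T]$ uniformly in $h$. After undoing the scaling, the forward transition matrices of the truncated system are $O(h^{-1})$.

The deleted term contributes $O(h^{J-1})y$ to $\tilde z'$. By variation of constants, the monodromy matrices $\Phi$ of (13) and $\Phi_0$ of the truncated system differ by $O(h^{J-3})$. Both have size $r+1$. Elsner's inequality [Els85] states that each eigenvalue of $\Phi_0$ lies within
$$\bigl(\|\Phi\|+\|\Phi_0\|\bigr)^{1-\frac1{r+1}}\,\|\Phi-\Phi_0\|^{\frac1{r+1}}$$
of an eigenvalue of $\Phi$. By the choice of $J$, this distance is $O(h^2)$. Thus $\Phi$ has an eigenvalue of modulus greater than one for all small $h$. Together with (7), (11) and (12), this proves (a) and (b) for a smooth periodic supply.

*Step 5: a harmonic supply.* Fix $n$. Let $\Pi(X,d)$ be the closed-loop map on $\mathcal S_n$ over one period $T/h$. We claim that the derivative of $\Pi(X,d)-X$ with respect to $(X,d)$ is onto at the solution just constructed.

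The variational equation contains $\delta\dot v=-B^TB\,\delta\lambda-B^T\delta d$. The matrix $B^T$ maps symmetric balanced supplies onto symmetric edge vectors. For any initial variation, we can therefore choose $\delta d$ on $[0,T/h]$ so that $\delta\dot v=-2\,\delta\lambda$. The variational equation then consists of copies of (6) with $\mu=2$. These are exponentially stable, since their matrices stay close to $M(\bar\lambda,2)$. Consequently $\delta X(0)\mapsto\delta X(T/h)-\delta X(0)$ is onto, which proves the claim.

Trigonometric polynomials of period $T/h$ are dense in $L^1$. Hence the derivative is still onto when $\delta d$ is restricted to the span of finitely many symmetric balanced trigonometric polynomials $d_j$. Approximate $d$ uniformly by another such polynomial $\tilde d$. The implicit function theorem gives small coefficients $c_j$ for which the supply $\tilde d+\sum c_jd_j$ has a periodic solution close to the original one. If the approximation is fine enough, (b) persists and (a) holds with a larger $C$.

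Finally, (b) implies instability. By the center-stable manifold theorem [Shu87, Theorem III.7], every forward orbit of $\Pi$ that stays near the fixed point lies in a $C^1$ manifold of positive codimension. The attracted states lie in countably many preimages of this manifold under local diffeomorphisms, so they form a set of measure zero. ∎

**Corollary 1.** *For a cost $\mathcal P$ as in Section 2, the following are equivalent.*

1. *Some smooth controller (3) is locally optimal at every $\bar\lambda$ and makes every periodic solution Lyapunov stable, on every graph and for every periodic harmonic supply.*
2. *$\mathcal P$ is a quadratic polynomial.*

*Proof.* By Theorem 1, the first statement forces $\mathcal P'''\equiv0$. Conversely, let $\psi$ be affine with slope $\rho>0$, and use the dynamics in (5). For any two solutions with the same supply, $\frac12|x-\tilde x|^2+\frac\rho2|\sigma-\tilde\sigma|^2$ has derivative $-|v-\tilde v|^2$. ∎

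**Remark 1.** The corollary concerns stability itself, so it applies to every method of proving stability. For a non-quadratic cost, no positive definite incremental storage function and no contraction metric can certify such a controller on all graphs. Adding finitely many oscillators as an internal model does not help, since (3) already allows them.

## 4 How tight is the lower bound?

### 4.1 The dual controller

The unstable solution of Theorem 1 lies within $C/n$ of the operating point. An estimate of circle-criterion type shows that this order cannot be reduced.

**Proposition 2.** *Consider (1), (5) on any graph. Suppose that along a solution $0<a\le\psi'(\sigma_k(t))\le b$ for all $k$ and $t$, where $(\sqrt b-\sqrt a)^2<\mu_1$. Then the variational equation on $\sigma\in\mathcal R(B^T)$ is exponentially stable.*

*In particular, there is $c>0$ such that, for every $n$, every periodic solution in $\mathcal S_n$ with $\max_{k,t}|\sigma_k(t)-\mathcal P'(\bar\lambda)|\le c/n$ is exponentially stable within $\mathcal S_n$.*

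*Proof.* Work on $\mathbf 1^\perp$ and write $\delta\sigma=B^TL^{-1/2}y$. Then $L^{-1}\ddot y+\dot y+Q(t)y=0$, where
$$Q=L^{-1/2}B\operatorname{diag}(\psi'(\sigma_k))B^TL^{-1/2},\qquad aI\le Q\le bI .$$
Put $m=\sqrt{ab}$. Since $L^{-1}\le\mu_1^{-1}I$, the quadratic form
$$V=\dot y^TL^{-1}\dot y+\mu_1\,y^TL^{-1}\dot y+\bigl(m+\tfrac12\mu_1\bigr)|y|^2$$
is positive definite and satisfies
$$\dot V\le-|\dot y+(Q-mI)y|^2-y^T\bigl(\mu_1Q-(Q-mI)^2\bigr)y .$$
For $s\in[a,b]$ we have $(s-m)^2\le(\sqrt b-\sqrt a)^2s$. The right-hand side is therefore uniformly negative definite. The last assertion follows from $\sqrt{\mu_1}\ge2/n$. ∎

Theorem 1 is a local statement. The next example shows that two responses to the same small supply can also be far apart. Let $\mathcal T_N$ be the tree formed by two hubs joined by a bridge, with $N$ leaves on each hub.

**Proposition 3.** *Suppose $\psi(0)=0$, and suppose $q''+\psi(q)=0$ has a nonconstant solution whose period $T$ is not a multiple of $2\pi/\sqrt{\psi'(0)}$. Put $h=\sqrt{2/(N+1)}$. For all large $N$, there is a smooth periodic supply on $\mathcal T_N$, with $\|d(t)\|_1=O(h)$, for which (1), (5) has two periodic solutions. One has $|\lambda(t)|=O(h)$. The other has bridge flow $\psi(q(ht))+O(h)$.*

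*Proof.* On a tree, $d=-B\lambda^d$ for a unique flow $\lambda^d$, which is the optimal one. The closed loop is
$$(B^TB)^{-1}\ddot\sigma+\dot\sigma+\psi(\sigma)=\lambda^d . \tag{14}$$
Orient all edges from one set of leaves toward the other. On vectors with one value on the bridge and a common value on the other edges, $B^TB$ and its inverse act as
$$\begin{pmatrix}2&-2N\\-1&N+1\end{pmatrix},\qquad \begin{pmatrix}(N+1)/2&N\\1/2&1\end{pmatrix}.$$
With $\tau=ht$, prescribe $\sigma=q(\tau)$ on the bridge and $\sigma=\mathcal P'\bigl(\psi(q(\tau))/(N+1)\bigr)$ on the other edges. Define $\lambda^d$ by (14). Since $q''=-\psi(q)$, the leading terms cancel, leaving $O(h)$ on the bridge and $O(h^3)$ on each other edge. Thus $\|\lambda^d\|_1$ and $\|d\|_1$ are $O(h)$, and the same holds for the $\tau$-derivatives. The bridge flow of this solution is $\psi(q)+hq'$.

To find the small solution, work in the Sobolev space $H^2$ of $T$-periodic functions of $\tau$, with the Euclidean norm on edge vectors. The linear part of (14) is diagonal in an orthonormal basis, with eigenvalues
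$$\psi'(0)-\frac{\nu^2h^2}{\mu}+i\nu h,\qquad \nu\in\frac{2\pi}{T}\mathbb Z,\quad \mu\in\operatorname{spec}(B^TB).$$
The $2\times2$ matrix above has an eigenvalue $\mu_1$ with $\mu_1/h^2\to1$. All other eigenvalues of $B^TB$ are at least one, because $\mathcal T_N$ arises by adding one edge to two stars.

For $\mu=\mu_1$, the displayed numbers are bounded away from zero by the assumption on $T$. For $\mu\ge1$, either the real part is at least $\psi'(0)/2$, or the imaginary part has modulus at least $\sqrt{\psi'(0)/2}$. The linear part thus has an inverse that is bounded uniformly in $N$.

The entrywise map $\sigma\mapsto\psi(\sigma)-\psi'(0)\sigma$ has Lipschitz constant $O(R)$ on the $H^2$ ball of radius $R\le1$, independently of $N$. The contraction principle gives a solution of norm $O(h)$, and its flow is uniformly $O(h)$. ∎

**Example 2.** For $\mathcal P(\lambda)=\lambda^2/2+\lambda^4/4$, the period of $q$ depends continuously on the amplitude and tends to infinity with it. Proposition 3 therefore applies to arbitrarily large amplitudes. On a large enough tree, an arbitrarily small supply then has two periodic responses that are arbitrarily far apart. This is the coexistence familiar from the forced Duffing oscillator. We make no claim about the stability of the large response.

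### 4.2 Measurements from adjacent edges

Theorem 1 assumes that each controller sees only its own imbalance. Suppose now that it also sees the imbalances of the edges that share a node with it. The costs $\mathcal P_k$ may differ from edge to edge, with $\psi_k=(\mathcal P_k')^{-1}$. Consider
$$\dot\eta=B^TBv,\qquad \lambda_k=\psi_k(\eta_k+v_k)+v_k,\qquad \eta(0)\in\mathcal R(B^T). \tag{15}$$
Like (5), this controller has one state per edge and no gain that depends on the size of the network. It turns the closed loop into a cascade of two first-order systems. That idea is the serial consensus principle of Hansson and Tegling [HT23], [HT25], applied here to the dual variables.

**Theorem 2.** *Let each $\mathcal P_k$ be smooth, with $\mathcal P_k''>0$ and $\mathcal P_k'(\mathbb R)=\mathbb R$. On every graph, and for every bounded continuous balanced supply, all solutions $(\eta,v)$ of (1), (15) are bounded, and any two approach each other exponentially. For periodic supply, they converge to one periodic solution. For constant supply, $v\to0$ and $\lambda$ converges to the optimal flow.*

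*Proof.* Write $\eta+v=B^T\zeta$ with $\zeta\perp\mathbf 1$, and let $\psi$ act by $\psi_k$ on entry $k$. The closed loop becomes
$$\dot\zeta=-B\psi(B^T\zeta)-d,\qquad \dot v=-B^TBv+B^T\dot\zeta . \tag{16}$$
Each function $s\psi_k(s)$ is bounded below and grows superlinearly in $|s|$. Hence all large balls are forward invariant for $\zeta$. On such a ball, $\psi_k'\ge a$ for some $a>0$, so any two solutions satisfy
$$\tfrac{d}{dt}|\zeta-\tilde\zeta|^2\le-2a\mu_1|\zeta-\tilde\zeta|^2 .$$
The difference of their derivatives also decays exponentially. The second equation in (16) is linear and exponentially stable on $\mathcal R(B^T)$, which proves the first assertion.

For periodic $d$, the period map of $\zeta$ is a contraction of a ball. This gives a periodic $\zeta$ and then a periodic $v$. For constant $d$, the limit is an equilibrium. There $v=0$, $B\lambda+d=0$ and $\mathcal P_k'(\lambda_k)=(B^T\zeta)_k$, which are the optimality conditions. ∎

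**Remark 2.** With controllers of the form (3), any two of the three objectives can be met on every graph.

- The dual controller gives balance and optimality for constant supply.
- Replacing $\psi$ in (5) by the identity gives balance for constant supply and stable responses.
- The static law $\lambda=\psi(v)$ yields the first equation of (16), and so gives optimality for constant supply and stable responses.

Corollary 1 shows that all three together, in the sense stated there, require a quadratic cost.

## 5 Conclusions

For identical smooth finite-dimensional edge controllers chosen independently of the network, local optimality and stability under constant supply force the integral gain to be inversely proportional to the curvature of the cost. If the curvature varies, a periodic supply fluctuation of size $O(1/n)$ destabilizes every sufficiently large ring of $2n$ nodes. Within this class, the constant-supply result of [BD13] can be strengthened to stability under all periodic supplies exactly when the cost is quadratic. Measurements from adjacent edges remove the restriction.

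The order $1/n$ is optimal for the distance of the unstable solution from the operating point. We have not shown that it is optimal for the size of the supply, which a resonant excitation might reduce further. Nonsmooth, hybrid and infinite-dimensional edge controllers also lie outside the lower bound.
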